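# A counting proof of Chubanov's bound for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a rational matrix of full row rank with $n$ columns. Chubanov gave a polynomial algorithm that finds $x>\mathbf 0$ with $Ax=\mathbf 0$, or decides that there is none, in $O(n^4+n^3L_{\min})$ arithmetic operations. Here $L_{\min}$ is a known, polynomially bounded limit on the number of column rescalings possible when a positive solution exists. We give a short proof of this result by simplifying the algorithm. We run the perceptron method, count how often each column is used, and halve a column together with its counter when the counter reaches $8n^2$. The running time follows by adding up the counters. Since the counters are small integers, no rounding is needed. A separate short argument proves the same bound for Chubanov's original algorithm.

## 1 Introduction

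The subject of this paper is the main result of Chubanov [1, Theorems 2.1 and 3.1]: the system $Ax=\mathbf 0$, $x>\mathbf 0$, can be solved in time $O(n^4+n^3L_{\min})$ with numbers of polynomial size. His algorithm calls a basic procedure, which looks for a solution and, failing that, identifies a column of $A$ that may be divided by 2. The parameter $L_{\min}$, defined in Section 2, limits the number of these divisions.

The proof in [1] has two difficult parts. First, a call may take order $n^3$ iterations, whereas the bound allows only $O(n^2)$ per division on average. Each call is therefore started from a rescaled iterate of an earlier call. One has to estimate the resulting loss in a potential and sum these losses over two kinds of calls. Second, the line search in the procedure makes the numbers grow, which calls for a modified procedure with two kinds of rounding.

Later treatments keep the first difficulty or prove a different bound. Roos [8] sharpens the basic procedure and essentially retains the main algorithm. Peña and Soheili [6], [7], whose work is the closest to ours, have a short analysis in the real model of computation, and they already use the perceptron method as a basic procedure. They restart it after every rescaling, so that one rescaling costs $O(n^3)$ perceptron iterations, or $O(n^{3.5})$ operations with a smoothed method. Li, Zhang and Roos [4] also do without amortization and obtain time $O(n^4mL)$ for $m$ equations of binary size $L$. Dadush, Végh and Zambelli [2] use a different rescaling and a volume argument. Their bound $O((m^3n+mn^2)L)$ is better than $O(n^4L)$ for small $m$, but is not a bound in terms of $L_{\min}$.

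We remove both difficulties with one device. Our basic procedure performs $16n^3$ perceptron iterations, each of which adds 1 to one of $n$ counters. A counter that reaches $8n^2$ is halved together with its column, and the iterations continue. The counters can hold at most $8n^3$ in total, so at least $2n$ halvings must occur. This count replaces the amortized analysis, and the integrality of the counters replaces the rounding. The proof uses no line search and no potential function.

The three elementary inequalities we need are known. One is the classical estimate for the perceptron method of Rosenblatt [9] (see Novikoff [5]), and the other two are from [1]. We prove all three. What appears to be new is the threshold rule and the count that goes with it. We do not improve the order of the running time.

The proof of the main result consists of Section 2 and Theorem 3.1. The rest of Section 3 recovers the applications in [1] by the reductions used there. Since the theorems in [1] are worded as statements about a particular algorithm, Section 4 proves them for that algorithm too. Nothing else depends on Section 4.

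## 2 Algorithm for homogeneous linear systems

All vectors are columns. We write $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and ones, $\mathbf e_k$ for the $k$th unit vector, and $\|\cdot\|$ for the Euclidean norm. Time means the number of arithmetic and other elementary operations. Throughout, $A$ is a rational $m\times n$ matrix with $m\le n$. We look for a *positive solution* of

$$Ax=\mathbf 0,\quad x\ge\mathbf 0,$$

that is, a solution with no zero component.

The algorithm works with a matrix $B=AM$, where $M=\operatorname{diag}(2^{-t_1},\dots,2^{-t_n})$ and $t_j$ is the number of times column $j$ has been halved. We call a halving of column $k$ of $B$ *valid* if

$$z_k\le \tfrac12\quad\text{for all } z\in[0,1]^n \text{ with } Bz=\mathbf 0 .$$

Doubling the $k$th component of such a $z$ then gives a solution for the new matrix that is still in $[0,1]^n$. By induction, after any sequence of valid halvings,

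$$z_j\le 2^{-t_j}\quad\text{for all } j \text{ and all } z\in[0,1]^n \text{ with } Az=\mathbf 0. \tag{1}$$

As in [1], $L_{\min}$ denotes a known integer such that more than $L_{\min}$ successive valid halvings are possible only if there is no positive solution. By (1), it suffices that $L_{\min}\ge\log_2(1/V)$ whenever a positive solution exists, where $V$ is the volume of the smallest box $[0,v_1]\times\dots\times[0,v_n]$ containing the solutions in $[0,1]^n$. Lemma 3.1 gives a value that always works.

### 2.1 Basic procedure

Let $P_B$ be the matrix of the orthogonal projection onto the null space of $B$. The basic procedure looks for a vector $y$ with $P_By>\mathbf 0$, in which case $MP_By$ is a positive solution. It uses the two operations in the following lemma. Part (a) is the perceptron estimate, and part (b) occurs within the proof of [1, Lemma 2.3].

**Lemma 2.1** *Let $y\in\mathbb R^n$.*

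*(a) If $(P_By)_k\le0$, then adding 1 to $y_k$ increases $\|P_By\|^2$ by at most 1.*

*(b) Halving both $y_k$ and column $k$ of $B$ does not increase $\|P_By\|$.*

**Proof.** (a) Since $P_B$ is an orthogonal projection,

$$\|P_B(y+\mathbf e_k)\|^2=\|P_By\|^2+2(P_By)_k+\|P_B\mathbf e_k\|^2\le\|P_By\|^2+1 .$$

(b) We have $\|P_By\|=\min_u\|y-B^Tu\|$. For every $u$, the operation halves the $k$th component of $y-B^Tu$ and leaves the others unchanged. ∎

### 2.2 Formal description and analysis of the basic procedure

**Procedure 2.1** BASIC PROCEDURE

**Input:** The current matrix $B$, which the procedure modifies.

**Output:** A vector $x>\mathbf 0$ with $Bx=\mathbf 0$, if one is found.

> $y:=\mathbf 0$;
> **repeat** $16n^3$ **times**
> &emsp; $x:=P_By$;
> &emsp; **if** $x>\mathbf 0$ **then** return $x$;
> &emsp; Choose $k$ with $x_k\le0$ and set $y_k:=y_k+1$;
> &emsp; **if** $y_k=8n^2$ **then** halve $y_k$ and column $k$ of $B$;
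> **end**

The counters $y_j$ are always integers between $0$ and $8n^2$. We say that a call is *complete* if it performs all $16n^3$ iterations without returning a solution.

**Lemma 2.2** *Every halving made by the basic procedure is valid. A complete call makes at least $2n$ halvings.*

**Proof.** By Lemma 2.1, $\|P_By\|^2\le16n^3$ throughout the call. Suppose that $y_k$ has just reached $8n^2$, and let $z\in[0,1]^n$ satisfy $Bz=\mathbf 0$. Then $P_Bz=z$, and, as in [1], the Cauchy–Schwarz inequality gives

$$8n^2z_k\le y^Tz=(P_By)^Tz\le\sqrt{16n^3}\,\sqrt n=4n^2 .$$

Hence $z_k\le\frac12$.

Each iteration adds 1 to the sum of the counters, and each halving subtracts $4n^2$. At the end of a complete call with $h$ halvings, therefore,

$$16n^3-4n^2h=\mathbf 1^Ty\le8n^3 .$$

Hence $h\ge2n$. ∎

### 2.3 Main algorithm

**Algorithm 2.1** MAIN ALGORITHM

**Input:** The matrix $A$ and the bound $L_{\min}$.

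**Output:** A positive solution, or the decision that there is none.

> Set $B:=A$ and call the BASIC PROCEDURE repeatedly, keeping track of $M$.
> If a call returns $x$, stop and return $Mx$.
> As soon as the total number of halvings exceeds $L_{\min}$, stop and decide that there is no positive solution.

**Theorem 2.1** *Algorithm 2.1 is correct and runs in time $O(n^4+n^3L_{\min})$. More precisely, a run with $T$ halvings takes at most $16n^3+8n^2T$ iterations and $O(n^4+n^3T)$ time.*

**Proof.** A returned vector satisfies $Mx>\mathbf 0$ and $AMx=Bx=\mathbf 0$. A negative decision is correct because all halvings are valid.

We have $T\le L_{\min}+1$. By Lemma 2.2 there are at most $T/(2n)$ complete calls, and only the last call can be incomplete. So there are at most $16n^3(1+T/(2n))$ iterations.

When $y_k$ increases by 1, we update $x$ in $O(n)$ time by adding column $k$ of $P_B$. At the start and after each halving, we compute $P_B$ and $x$ from scratch in $O(n^3)$ time. For this we use Gaussian elimination and the formula

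$$P_B=I-C^T(CC^T)^{-1}C, \tag{2}$$

where $C$ consists of a maximal linearly independent set of rows of $B$. ∎

## 3 Polynomial algorithm

### 3.1 Sizes of the numbers

The algorithm is polynomial as it stands. As in [1], we use the theorem of Edmonds [3] on Gaussian elimination. For a rational matrix with at most $n$ rows and columns, one can find a maximal independent set of rows, and the inverse if there is one, by $O(n^3)$ operations on numbers whose sizes are polynomial in the size of the matrix.

**Theorem 3.1** *Let $L_{\min}$ be bounded by a polynomial in the binary size of $A$. Then Algorithm 2.1 is a polynomial algorithm with running time $O(n^4+n^3L_{\min})$.*

**Proof.** The entries of $B$ are $a_{ij}2^{-t_j}$ with $t_j\le L_{\min}+1$, so they have polynomial size. Hence so do all numbers arising in (2). Every vector $x$ equals $P_By$ for some $y\in\{0,1,\dots,8n^2\}^n$, so it has polynomial size too. ∎

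The assumption on $L_{\min}$ is part of its definition in [1]. The following standard estimate shows that it can always be met. Let $K$ be the total number of binary digits in the numerators and denominators of the nonzero entries of $A$.

**Lemma 3.1** *If (1) holds and $t_j>K$, then $x_j=0$ in every solution of $Ax=\mathbf 0$, $x\ge\mathbf 0$. In particular, one can take $L_{\min}=nK$.*

**Proof.** Write $a_{il}=p_{il}/q_{il}$ in lowest terms with $q_{il}\ge1$, and multiply row $i$ by $\prod_l q_{il}$. The row becomes integral, and its $\ell_1$-norm is at most $r_i=\prod_lq_{il}(1+|p_{il}|)$. So every subdeterminant of the new matrix has absolute value at most $\prod_ir_i\le2^K$. By Cramer's rule, every positive component of a vertex of the polytope $\{z\in[0,1]^n: Az=\mathbf 0\}$ is at least $2^{-K}$. By (1), $z_j$ vanishes at every vertex, and therefore on the cone that the polytope generates. ∎

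**Corollary 3.1** *Suppose that $Ax=b$ has a solution $x>\mathbf 0$ of binary size $S$ in $[0,\rho]^n$, where $\rho$ is a positive integer. Then a positive solution can be found in time $O(n^3(S+n\cdot\mathrm{size}(\rho)))$.*

**Proof.** Apply Algorithm 2.1 to $(A\mid-b)$ and divide its output by the last component. The vector $(x;1)/\rho$ solves the homogeneous system and lies in the unit cube. The product of its components is at least $2^{-S}\rho^{-n-1}$. So (1) gives $T\le S+(n+1)\log_2\rho$, and Theorem 2.1 applies. ∎

### 3.2 General linear systems and linear optimization problems

**Theorem 3.2** *Let the system $Ax=b$, $x\ge\mathbf 0$, have binary size $L$. In time $O(n^4L)$, a polynomial algorithm either decides that the system is infeasible, or finds a point in the relative interior of the feasible set together with equations for its affine hull.*

**Proof.** Consider the system $Ax-b\xi=\mathbf 0$, $(x;\xi)\ge\mathbf 0$, with its number $K=O(L)$. Call the basic procedure repeatedly. Whenever some $t_j$ exceeds $K$, delete column $j$ and start a new call on the remaining columns, keeping their scaling. By Lemma 3.1 the deleted variable vanishes in every solution. So no solution is lost, and (1) continues to hold.

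If $\xi$ is deleted, the given system is infeasible. Otherwise we obtain a solution $(x;\xi)$ that is positive in exactly the variables that have not been deleted. Then $x/\xi$ lies in the relative interior of the feasible set. The affine hull is defined by $Ax=b$ and $x_j=0$ for the deleted $j$.

There are at most $n+1$ deletions and $(n+1)(K+1)$ halvings. Applying the count in Theorem 2.1 between consecutive deletions gives time $O(n^5+n^4K)$. This is $O(n^4L)$ because $n\le L$. The sizes of the numbers are bounded as in Theorem 3.1. ∎

**Corollary 3.2** *Let the problem $\max\{c^Tx: Ax=b,\ x\ge\mathbf 0\}$ have binary size $L$. In time $O(n^4L)$ one can either decide that it has no optimal solution, or find an optimal solution of maximum support and a polyhedral description of the optimal set.*

**Proof.** By duality, the optimal solutions are the $x$-parts of the solutions of

$$Ax=b,\quad A^T(u-v)-s=c,\quad c^Tx=b^T(u-v),\quad x,u,v,s\ge\mathbf 0 .$$

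This system has $O(n)$ variables and equations, and $K=O(L)$. Apply the algorithm of Theorem 3.2. The optimal set is a face of the feasible set, so it is obtained from the feasible set by requiring $x_j=0$ for the deleted variables $x_j$. ∎

### 3.3 Linear systems having a binary solution

For this application a single call suffices.

**Theorem 3.3** *A strongly polynomial algorithm either finds a solution of $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, or decides that there is no solution in $\{0,1\}^n$, in time $O(n^4)$.*

**Proof.** The system $Ax-b\xi=\mathbf 0$, $x+x'-\xi\mathbf 1=\mathbf 0$, has $N=2n+1$ variables. Apply Procedure 2.1 with the fixed constants $16N^3$ and $8N^2$, but delete $y_k$ and column $k$ instead of halving them. Deleting a component of $y-B^Tu$ does not increase its norm, so Lemma 2.1(b) still holds. As in Lemma 2.2, a variable is therefore deleted only if it is at most $\frac12$ in all current solutions in the unit cube.

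If $x$ is a binary solution, it follows by induction that the 0-1 vector $(x;\mathbf 1-x;1)$ vanishes in every deleted variable. So if $\xi$ is deleted, there is no binary solution and we stop. If the procedure returns a vector before that, we fill in zeros for the deleted variables and divide by $\xi$.

One of these events occurs within $8N^3$ iterations, since a column is deleted once it has been chosen $8N^2$ times. At most $N$ projection matrices are computed, each for a submatrix of the initial matrix. Thus the time is $O(n^4)$ and all numbers have polynomial size. ∎

## 4 Remarks on the original algorithm

Lemma 2.1 also gives a short analysis of the algorithm in [1], by comparing its line search with a perceptron step. We first restate that algorithm as a single loop. Write $P=P_B$, and let $[x]^+$ denote the positive part of $x$.

The algorithm keeps a point $y$ of the simplex $\{y\ge\mathbf 0:\mathbf 1^Ty=1\}$, initially $\mathbf 1/n$. Call a point $v$ of the simplex *active* if

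$$\max v<2\cdot\mathbf 1^T[Pv]^+ .$$

If $v$ is not active and $v_k=\max v$, then halving column $k$ is valid, because $v_kz_k\le(Pv)^Tz\le\mathbf 1^T[Pv]^+$ for all $z\in[0,1]^n$ with $Bz=\mathbf 0$. To *cut at $v$* means to halve this column, halve $y_k$, and normalize $y$. The following rules are repeated until the algorithm stops or has made more than $L_{\min}$ cuts.

1. If $y$ is not active, cut at $y$.
2. If $y$ is active and $Py>\mathbf 0$, return $MPy$.
3. Otherwise make a *step*. Choose $i$ with $(Py)_i\le0$, and let $y^\perp=\alpha y+(1-\alpha)\mathbf e_i$ minimize $\|Py^\perp\|$ over $\alpha\in[0,1]$. If $Py^\perp=\mathbf 0$, stop: $y^\perp$ is orthogonal to all solutions, so none is positive. Otherwise put $y'=y^\perp$. If $y'$ is active, *accept* the step by setting $y:=y'$. If it is not, cut at $y'$.

The modified version [1, Procedure 3.1] rounds $y'$ before testing it, provided that $y^\perp$ is active. Number the steps from 0 at the start and after each cut. In steps $0,n,2n,\dots$ it rounds to a point of the simplex whose components are multiples of $1/(256n^7)$, moving each component by at most $1/(256n^6)$. Such a step costs $O(n^2)$ time. In the other steps it rounds $\alpha$ down to a multiple of $1/(256n^5)$. These steps, like all steps of the unmodified version, cost $O(n)$ time. In every case $\|y'-y^\perp\|\le\delta$, where $\delta=1/(128n^5)$.

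**Theorem 4.1** *Both versions of Chubanov's algorithm run in time $O(n^4+n^3L_{\min})$. If $L_{\min}$ is polynomially bounded in the size of $A$, the modified version is a polynomial algorithm.*

**Proof.** Let

$$\Phi(w)=2\cdot\mathbf 1^Tw-\|Pw\|^2 .$$

On the ray through a point $v$ of the simplex with $Pv\neq\mathbf 0$, the maximum of $\Phi$ is $\|Pv\|^{-2}$, attained at $\hat v=v/\|Pv\|^2$. If $v$ is active, then

$$(\max\hat v)^2<4n\|P\hat v\|^2=4n\,\mathbf 1^T\hat v\le4n^2\max\hat v .$$

So $\max\hat v<4n^2$ and $\|Pv\|^{-2}=\mathbf 1^T\hat v<4n^3$.

We follow a nonnegative multiple $w$ of $y$. Initially $w=\mathbf 0$. After an accepted step we set $w:=\hat y$, and at a cut we halve $w_k$. Thus $w\in[0,4n^2]^n$ and $\Phi(w)\le8n^3$ at all times. By Lemma 2.1(b), a cut lowers $\Phi(w)$ by at most $4n^2$.

Consider an accepted step. The vector $w+\mathbf e_i$ is a positive multiple of a point of the segment $[y,\mathbf e_i]$. With $r=\|Py^\perp\|$, the choice of $y^\perp$ and Lemma 2.1(a) give

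$$r^{-2}\ge\Phi(w+\mathbf e_i)\ge\Phi(w)+1 .$$

Since $y^\perp$ is active, $r^{-2}<4n^3$. The new value of $\Phi(w)$ is therefore

$$\|Py'\|^{-2}\ge(r+\delta)^{-2}\ge r^{-2}-2\delta r^{-3}\ge r^{-2}-\tfrac18 .$$

So an accepted step raises $\Phi(w)$ by at least $\frac78$. A run with $T\le L_{\min}+1$ cuts thus has $O(n^3+n^2T)$ accepted steps and at most $T+1$ other steps. The steps costing $O(n^2)$ number at most $T+1$ plus a fraction $1/n$ of all steps, and each cut costs $O(n^3)$. This gives the running time.

In the modified version, $y$ always arises from a point with denominator $256n^7$ by fewer than $n$ steps with rounded $\alpha$, at most $T$ halvings of components, and normalization. So $y$ has polynomial size. The same holds for $P$, as in Theorem 3.1, and hence for the numbers that a step computes from $y$ and $P$. ∎
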